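\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Linear Quadratic Optimal Control with Fixed Terminal States and
Convex Integral Quadratic Constraints without Strict Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

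\noindent{\bf Abstract.}
We consider a linear quadratic problem with a fixed terminal state and $k$
integral quadratic constraints. All weights are positive semi-definite, and the
control weight in the cost is uniformly positive definite. Sun represented the
optimal control as a feedback of the state and the target, assuming complete
controllability and strict feasibility. We show that feasibility alone suffices
if the Lagrange multiplier is replaced by a chain of at most $k+1$ multipliers.
For measurable coefficients, the feedback is constructed from iterated limits of
Riccati controls. For constant coefficients, it is given in closed form in terms
of the chain, by a matrix exponential of order at most twice the state
dimension. We also find the worst-case order of the duality gap left by
multipliers of norm at most $M$. It is $M^{-1/e}$, where $e=2^{\min(k,m)}-1$ for
constant coefficients and $m$ inputs, and $e=2r((4r)^k-1)/(4r-1)$ for piecewise
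constant coefficients with structural index $r$. For smooth time-varying
coefficients the gap can decay arbitrarily slowly.

\medskip\noindent{\bf Key words.}
linear quadratic optimal control, integral quadratic constraint, Slater
condition, Riccati equation, feedback, convergence rate

\medskip\noindent{\bf AMS subject classifications.} 49N10, 49N15, 49N35, 90C25

\section{Introduction}

A linear quadratic (LQ, for short) problem without constraints is solved by one
Riccati equation. Constraints are usually handled by moving them into the cost
with Lagrange multipliers, so that the Riccati equation can still be used. This
paper deals with constrained problems for which such multipliers need not exist.

Consider the system
\begin{equation}\label{state}
\dot X(s)=A(s)X(s)+B(s)u(s),\qquad s\in[t,T],
\end{equation}
with state in $\R^n$ and control $u\in L^2(t,T;\R^m)$. A solution $\zeta=(X,u)$
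of \eqref{state} is called a {\it trajectory}, and $\cT(x,y)$ is the set of
trajectories with $X(t)=x$ and $X(T)=y$. Given positive semi-definite weights, put
$$J_i(\zeta)=\int_t^T\big[\la Q_iX,X\ra+\la R_iu,u\ra\big]ds,\qquad i=0,1,\dots,k,$$
where $k\ge1$, and fix real numbers $c_1,\dots,c_k$.

\medskip
{\bf Problem (CLQ).} Given $x,y\in\R^n$, minimize $J_0(\zeta)$ over
$\zeta\in\cT(x,y)$ subject to $J_i(\zeta)\le c_i$, $i=1,\dots,k$.
\medskip

The problem is {\it feasible} if some $\zeta\in\cT(x,y)$ satisfies these
inequalities, and {\it strictly feasible} if some $\zeta\in\cT(x,y)$ satisfies
all of them strictly. Its value is denoted by $V$.

LQ problems with integral quadratic constraints were treated by duality in Lim,
Liu, Teo, and Moore \cite{LLTM} and Lim and Zhou \cite{LZ}. The work closest to
ours is that of Sun \cite{Sun}. His Theorem 3.4 assumes that \eqref{state} is
controllable on every subinterval and that Problem (CLQ) is strictly feasible.
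It states that the dual function $L$, expressed through Riccati equations, has a
maximizer $\lambda^*$, and that the Riccati feedback with parameter $\lambda^*$
is optimal. Terminal constraints for stochastic systems were studied later by
Bi, Sun, and Xiong \cite{BSX}, Zhang and Zhang \cite{ZZ}, and Ackermann, Kruse,
Petrov, and Popier \cite{AKPP}. Uncontrollable problems without integral
constraints go back to Brunovsk\'y and Komorn\'{\i}k \cite{BK}.

Strict feasibility is the more serious of the two assumptions. It fails as soon
as one budget $c_i$ is set at the lowest level compatible with the others, for
instance when one seeks the best transfer among those using the least energy.
Sun's conclusion can then be false: in Example \ref{ex:first}, $L$ has no
maximizer and no parameter gives the optimal control.

Convex programs without strict feasibility have a general theory. It includes
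facial reduction, due to Borwein and Wolkowicz \cite{BW}, lexicographic duality
\cite{ML}, and the sequential Lagrange principles of Sumin \cite{Sumin}, which
produce minimizing sequences. In finite dimensions, Wang and Pang \cite{WP} and
Sturm \cite{Sturm} proved error bounds with exponent $2^{-d}$, where $d$ is a
degree of singularity. Those bounds do not apply to Problem (CLQ), because the
operators defining the constraints need not have closed range. Prioritized
control problems in discrete time are treated numerically in \cite{Geisert}. For
a single singular quadratic cost, the structure of the solution is described in
\cite{HS,WKS}, and the growth of minimizing sequences in \cite{GS}.

Our purpose is to solve Problem (CLQ) whenever it is feasible, keeping only the
standing assumption (H1) of \cite{Sun} on the coefficients. There are three results.
\begin{itemize}
\item[(a)] After at most $k$ passages to infinity in the parameter, $L$ attains
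its maximum. The resulting chain of multipliers determines a feedback of the
state and the target that generates the optimal control. Sun's theorem
corresponds to the case where no passage is needed.
\item[(b)] For constant coefficients, $\min(k,m)$ passages suffice, and the
feedback of a given chain has a closed form. For piecewise constant
coefficients, the optimal control is obtained from the chain by
finite-dimensional least squares.
\item[(c)] In both cases of (b), ordinary Riccati controls converge to the
optimal control along an explicit curve of multipliers, and we determine the
best possible exponent for the duality gap. No power rate holds for all
polynomial coefficients, and no rate at all holds for all smooth ones.
\end{itemize}
Part (a) adapts facial reduction to the Riccati setting. Parts (b) and (c) are
the main contribution. Their tools, the Smith form \cite{PW} and the algorithm
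for the weakly unobservable subspace \cite{HS}, are classical. We use them to
prove an inequality (Lemma \ref{lem:key}) that replaces the closed range
property. For constant coefficients it restores an exponent of Wang--Pang type.
At jumps of the coefficients, boundary layers lead to a different exponent.

Section 2 contains preliminary facts, and Section 3 states the results. Sections
4, 5, and 6 prove (a), (b), and the upper bounds in (c), respectively. The
examples in Section 7 give the lower bounds.

\section{Preliminaries}

We write $\|\cdot\|$ for $L^2$ norms and $^\dagger$ for the Moore--Penrose
inverse. The letter $C$ denotes positive constants that may change from line to
line. Our standing assumption is the following.

\medskip
{\bf(H1)} On $[t,T]$ we have $A\in L^1$, $B\in L^2$, $Q_i\in L^1$, and
$R_i\in L^\infty$. The matrices $Q_i,R_i$ are symmetric and positive
semi-definite, and $R_0\ge\delta I$ a.e.\ for some $\delta>0$.
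\medskip

Set $W_i=\operatorname{diag}(Q_i,R_i)$, so that
$J_i(\zeta)=\int_t^T\la W_i\zeta,\zeta\ra ds$. Identifying a trajectory with its
control, we regard $\cT(x,y)$ as a closed affine subset of $L^2$. On this set
each $J_i$ is convex and continuous, and $J_0$ is uniformly convex. Hence a
feasible problem has a unique optimal trajectory $\zeta^*=(X^*,u^*)$, as in
\cite[Theorem 2.2]{Sun}.

For $\lambda\in\Gamma=[0,\infty)^k$ and $\cT(x,y)\ne\emptyset$, let
$$\cL(\lambda,\zeta)=J_0(\zeta)+\sum_{i=1}^k\lambda_i\big(J_i(\zeta)-c_i\big),
\qquad L(\lambda)=\min_{\cT(x,y)}\cL(\lambda,\cdot),$$
and let $\zeta(\lambda)=(X(\lambda),u(\lambda))$ be the unique minimizer. If the
problem is feasible, then $V\ge\cL(\lambda,\zeta^*)$, and expansion around
$\zeta(\lambda)$ gives
\begin{equation}\label{gap}
\delta\|u(\lambda)-u^*\|^2\le V-L(\lambda).
\end{equation}

Both $L(\lambda)$ and $u(\lambda)$ can be computed without controllability by
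using the inverse of Sun's Riccati solution. This device is known (see, e.g.,
\cite{BSX}), and we include the short proof.

\begin{proposition}\label{prop:ric}
Let {\rm(H1)} hold, $\cT(x,y)\neq\emptyset$, and $\lambda\in\Gamma$. Put
$Q=Q_0+\sum\lambda_iQ_i$ and $R=R_0+\sum\lambda_iR_i$. Let $\Sigma$ and $\varphi$ solve
\begin{align*}
\dot\Sigma&=A\Sigma+\Sigma A^\top+\Sigma Q\Sigma-BR^{-1}B^\top,&\Sigma(T)&=0,\\
\dot\varphi&=(A+\Sigma Q)\varphi,&\varphi(T)&=y.
\end{align*}
Then $u(\lambda)=-R^{-1}B^\top\Sigma^\dagger(X(\lambda)-\varphi)$ a.e., and
$$L(\lambda)=\big\la\Sigma(t)^\dagger(x-\varphi(t)),x-\varphi(t)\big\ra
+\int_t^T\la Q\varphi,\varphi\ra ds-\lambda^\top c.$$
\end{proposition}

\begin{proof}
The equation for $\Sigma$ is the Riccati equation of the standard LQ problem
with system $[-A^\top,Q^{1/2}]$ and weights $BR^{-1}B^\top$ and $I$. It therefore
has a solution $\Sigma\ge0$ on $[t,T]$. Write $(X,u)=\zeta(\lambda)$. The map
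$u\mapsto X(T)$ has finite-dimensional range, so the multiplier rule gives $p$
with $\dot p=-A^\top p-QX$ and $Ru=-B^\top p$. Then $X-\Sigma p$ solves the
equation for $\varphi$, whence $X-\varphi=\Sigma p$.

Let $s\in(t,T)$ be a point at which the Riccati equation holds, and let
$\Sigma(s)\xi=0$. The function $\la\Sigma(\cdot)\xi,\xi\ra$ has a minimum at $s$,
so $B(s)^\top\xi=0$. Since $p-\Sigma^\dagger(X-\varphi)\in\ker\Sigma$, the formula
for $u$ follows. The formula for $L$ is obtained by integrating
$\frac d{ds}\la\Sigma p,p\ra=\la Q\varphi,\varphi\ra-\la QX,X\ra-\la Ru,u\ra$.
\end{proof}

We also need a standard fact about penalization.

\begin{lemma}\label{lem:pen}
Let {\rm(H1)} hold, let $\cA\subseteq\cT(x,y)$ be nonempty, closed, and affine,
and let $\lambda,\mu\in\Gamma$. Put $f=\cL(\lambda,\cdot)$ and
$g=\sum\mu_i(J_i-c_i)$, and let $\zeta_\rho$ minimize $f+\rho g$ over $\cA$. Then
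$\zeta_\rho$ converges as $\rho\to\infty$ if and only if $g$ attains its infimum
$g_0$ over $\cA$. In that case the limit is the minimizer $\zeta'$ of $f$ over
the closed affine set $\cA'=\cA\cap\{g=g_0\}$, and
$$m_\rho:=\min_{\cA}\big[f+\rho(g-g_0)\big]\to f(\zeta').$$
\end{lemma}

\begin{proof}
For $\zeta\in\cA$ we have $g(\zeta_\rho)\le g(\zeta)+(f(\zeta)-f(\zeta_\rho))/\rho$.
So a limit of $\zeta_\rho$ minimizes $g$. Conversely, let $\cA'\ne\emptyset$.
Then $m_\rho$ is nondecreasing and $f(\zeta_\rho)\le m_\rho\le f(\zeta')$. Hence
$\zeta_\rho$ is bounded and $g(\zeta_\rho)\to g_0$. By weak lower semicontinuity,
a weak cluster point $\bar\zeta$ lies in $\cA'$ and satisfies
$f(\zeta')\le f(\bar\zeta)\le\lim m_\rho$. Thus $m_\rho\to f(\zeta')$, and
$\delta\|u_\rho-u'\|^2\le f(\zeta')-m_\rho\to0$.
\end{proof}

\section{Main results}

We begin with the parameter selection problem. It involves only the function $L$
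of Proposition \ref{prop:ric}.

\begin{definition}
A {\it chain} of length $d\ge0$ is a list $\Lambda=(\mu^1,\dots,\mu^d;\lambda^*)$
of elements of $\Gamma$. It is {\it optimal} if the functions
$$L_0=L,\qquad L_j(\lambda)=\lim_{\rho\to\infty}L_{j-1}(\lambda+\rho\mu^j),
\quad j=1,\dots,d,$$
are well defined and finite on $\Gamma$, and $\lambda^*$ maximizes $L_d$ over $\Gamma$.
\end{definition}

To any chain we attach the weights and bilinear forms
$$W^j=\sum_{i=1}^k\mu^j_iW_i\quad(j\le d),\qquad
W^{d+1}=W_0+\sum_{i=1}^k\lambda_i^*W_i,\qquad
b_j(\zeta,\omega)=\int_t^T\la W^j\zeta,\omega\ra ds,$$
and the spaces
$$\cN_0=\cT(0,0),\qquad \cN_j=\{\omega\in\cN_{j-1}:W^j\omega=0\text{ a.e.}\}.$$
Note that $\cN_{d+1}=\{0\}$. We call a trajectory $\zeta$ a {\it $\Lambda$-extremal} if
\begin{equation}\label{extremal}
b_j(\zeta,\omega)=0\qquad\text{for all }\omega\in\cN_{j-1},\quad j=1,\dots,d+1.
\end{equation}
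The $\Lambda$-extremals form a linear space. Proposition \ref{prop:ext} will show
that its dimension $q$ is at most $2n$, and that its elements are exactly the limits
\begin{equation}\label{limit}
\lim_{\rho_d\to\infty}\cdots\lim_{\rho_1\to\infty}
\zeta\big(\lambda^*+\rho_1\mu^1+\dots+\rho_d\mu^d\big),
\end{equation}
for those end-points $(x,y)$ at which they exist. Let the columns of
$\mathbb X(s)\in\R^{n\times q}$ and $\mathbb U(s)\in\R^{m\times q}$ be the states
and controls of a basis, and define
$$Z(s)=\begin{pmatrix}\mathbb X(s)\\ \mathbb X(T)\end{pmatrix},\qquad
K_\Lambda(s)=\mathbb U(s)Z(s)^\dagger\in\R^{m\times2n},$$
with $K_\Lambda=0$ if $q=0$. For a given chain, this gain does not depend on $x$ or $y$.

\begin{theorem}\label{thm:1}
Let {\rm(H1)} hold and let Problem {\rm(CLQ)} be feasible. Then an optimal chain
of length $d\le k$ exists, and one can take $d=0$ if the problem is strictly
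feasible. For every optimal chain $\Lambda$,
$$V=L_d(\lambda^*)=\sup_\Gamma L,$$
the optimal trajectory is the limit \eqref{limit}, and
$$u^*(s)=K_\Lambda(s)\binom{X^*(s)}{y}\qquad\text{a.e.},$$
where $X^*$ is the unique solution of the closed-loop system
\begin{equation}\label{closed}
\dot X(s)=A(s)X(s)+B(s)K_\Lambda(s)\binom{X(s)}{y},\qquad X(t)=x.
\end{equation}
\end{theorem}

\begin{remark}
The interval $[t,T)$ splits into finitely many intervals $[s_l,s_{l+1})$ on which
$K_\Lambda$ is locally square-integrable (Proposition \ref{prop:ext}). A solution
of \eqref{closed} is understood to be continuous on $[t,T]$ and locally
absolutely continuous on each of these. If $d=0$ and the system is completely
controllable, then $K_\Lambda$ is the gain in \cite[Theorem 3.4]{Sun}.
\end{remark}

We say that the coefficients are {\it piecewise constant} if $A,B,Q_i,R_i$ are
constant on each interval of a partition $t=\tau_0<\dots<\tau_N=T$. For such
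coefficients the limit \eqref{limit} can be evaluated.

\begin{theorem}\label{thm:2}
Let {\rm(H1)} hold and let Problem {\rm(CLQ)} be feasible.

{\rm(i)} Suppose the coefficients are constant. Then there is an optimal chain
with $d\le\min(k,m)$. For every chain $\Lambda$ there are matrices
$E\in\R^{n\times q}$, $F\in\R^{m\times q}$, $H\in\R^{q\times q}$, with $q\le2n$,
such that the $\Lambda$-extremals are
\begin{equation}\label{exp}
X(s)=E\exp(Hs)\xi,\qquad u(s)=F\exp(Hs)\xi,\qquad\xi\in\R^q,
\end{equation}
and
\begin{equation}\label{gain}
K_\Lambda(s)=F\begin{pmatrix}E\\E\exp(H(T-s))\end{pmatrix}^{\!\dagger}\qquad\text{a.e.}
\end{equation}
These matrices are computed from $A,B,W^1,\dots,W^{d+1}$ alone, by $d+2$
reductions to Smith form.

{\rm(ii)} Suppose the coefficients are piecewise constant and $\Lambda$ is
optimal. Then on each piece $\zeta^*$ has the form \eqref{exp}, with the matrices
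of that piece. It is obtained by minimizing
$b_1(\zeta,\zeta),\dots,b_{d+1}(\zeta,\zeta)$ in turn over the finite-dimensional
affine space of all such elements of $\cT(x,y)$.
\end{theorem}

The last result concerns the gap
$$G(M)=V-\sup\{L(\lambda):\lambda\in\Gamma,\ |\lambda|\le M\}.$$
For constant matrices $A,B,Q,R$, define the decreasing subspaces
\begin{equation}\label{V}
\cV_0=\R^n,\qquad\cV_{l+1}=\{\xi\in\ker Q:A\xi\in\cV_l+B\ker R\}.
\end{equation}
The {\it index} of a problem with piecewise constant coefficients is the least
$r\ge1$ such that $\cV_r=\cV_{r+1}$ on every piece and for every pair
$Q=\sum_{i\in I}Q_i$, $R=\sum_{i\in I}R_i$ with $I\subseteq\{1,\dots,k\}$. It
satisfies $r\le n$ and plays the role of a relative degree.

\begin{theorem}\label{thm:3}
Let {\rm(H1)} hold and let Problem {\rm(CLQ)} be feasible, with piecewise
constant coefficients and index $r$. Put $\kappa=1$ if the coefficients are
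constant and $\kappa=2r$ otherwise. For an optimal chain of length $d$, define
$$e_{d+1}=0,\qquad e_j=\kappa(2e_{j+1}+1),\qquad
\lambda(\rho)=\lambda^*+\sum_{j=1}^d\rho^{e_j}\mu^j.$$
Then
\begin{equation}\label{rate}
\delta\|u(\lambda(\rho))-u^*\|^2\le V-L(\lambda(\rho))\le C/\rho,\qquad\rho\ge1.
\end{equation}
Consequently $G(M)=O(M^{-1/e})$ as $M\to\infty$, where
$$e=\begin{cases}2^{\min(k,m)}-1&\text{for constant coefficients},\\[1mm]
2r\,\dfrac{(4r)^k-1}{4r-1}&\text{for piecewise constant coefficients}.\end{cases}$$
Both exponents are best possible. For each $(k,m)$ in the first case, and each
$(k,r)$ in the second, some completely controllable problem has
$G(M)\ge C^{-1}M^{-1/e}$ for all large $M$.
\end{theorem}

Examples \ref{ex:log} and \ref{ex:slow} show that smoothness of the coefficients
cannot replace the hypothesis of this theorem.

\section{Approach by chains of multipliers}

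In this section we prove Theorem \ref{thm:1}. We first describe the extremals of
an arbitrary chain.

\begin{proposition}\label{prop:ext}
Let {\rm(H1)} hold and let $\Lambda$ be a chain.

{\rm(i)} A trajectory $\zeta\in\cT(x,y)$ is a $\Lambda$-extremal if and only if,
for each $j\le d+1$, it minimizes $b_j(\zeta,\zeta)$ among the minimizers of the
preceding levels, starting from $\cT(x,y)$. There is at most one such $\zeta$.
It exists if and only if \eqref{limit} exists, and then equals that limit.

{\rm(ii)} The gain $K_\Lambda$ is locally square-integrable on each of finitely
many intervals $[s_l,s_{l+1})$ covering $[t,T)$. Every $\Lambda$-extremal
$(X,u)\in\cT(x,y)$ satisfies $u=K_\Lambda\binom Xy$ a.e., and $X$ is the unique
solution of \eqref{closed}.
\end{proposition}

\begin{proof}
(i) Suppose the minimizers of the first $j-1$ levels form the set
$\zeta+\cN_{j-1}$. Then $\zeta$ minimizes level $j$ on this set if and only if
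$b_j(\zeta,\cdot)$ vanishes on $\cN_{j-1}$. In that case the minimizers form
$\zeta+\cN_j$. Induction gives the equivalence, and $\cN_{d+1}=\{0\}$ gives
uniqueness. In particular $q\le2n$. The assertion about \eqref{limit} follows by
applying Lemma \ref{lem:pen} $d$ times.

(ii) Let $Z(s)\xi=0$. The extremal $\zeta=(\mathbb X\xi,\mathbb U\xi)$ has zero
state at the times $s$ and $T$. Replacing it by zero on $[s,T]$ gives a
trajectory with the same end-points and does not increase any $b_j(\zeta,\zeta)$.
By (i), the two trajectories coincide. Therefore $Z\xi=0$ on $[s,T]$ and
$\mathbb U\xi=0$ a.e.\ on $[s,T]$.

Thus $\ker Z(s)$ is nondecreasing in $s$. By continuity of $Z$, it equals
$\bigcap_{s'>s}\ker Z(s')$. Hence it is constant on each of finitely many
intervals $[s_l,s_{l+1})$. On each of them $Z^\dagger$ is continuous and
$\mathbb U$ vanishes a.e.\ on $\ker Z$, so
\begin{equation}\label{KZ}
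\mathbb U=\mathbb UZ^\dagger Z=K_\Lambda Z\qquad\text{a.e.}
\end{equation}
This is the feedback identity. The coefficients of \eqref{closed} are locally
integrable on $[s_l,s_{l+1})$. So $X(s_l)$ determines a solution on that interval
and, by continuity, at $s_{l+1}$. Uniqueness follows.
\end{proof}

Now let the problem be feasible. Given $\mu^1,\dots,\mu^d\in\Gamma$, put
$$g_j=\sum_{i=1}^k\mu_i^j(J_i-c_i),\qquad\cA_j=\zeta^*+\cN_j.$$

\begin{lemma}\label{lem:chain}
The functions $L_1,\dots,L_d$ are well defined and finite if and only if
$g_j\ge0$ on $\cA_{j-1}$ for all $j\le d$. In that case $g_j(\zeta^*)=0$, the
minimizers of $g_j$ over $\cA_{j-1}$ form $\cA_j$, and
\begin{equation}\label{Lj}
L_j(\lambda)=\min_{\cA_j}\cL(\lambda,\cdot)\le V,\qquad\lambda\in\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{Lj} holds for $j=0$. Suppose it holds for $j-1$. If $g_j(\zeta)<0$
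for some $\zeta\in\cA_{j-1}$, then
$$L_{j-1}(\lambda+\rho\mu^j)\le\cL(\lambda,\zeta)+\rho g_j(\zeta)\to-\infty.$$
Otherwise, since $g_j(\zeta^*)\le0$, the trajectory $\zeta^*$ minimizes $g_j$
over $\cA_{j-1}$ with value zero. Hence $g_j(\zeta^*+\omega)=b_j(\omega,\omega)$
for $\omega\in\cN_{j-1}$, and the minimizers form $\cA_j$. Lemma \ref{lem:pen}
gives \eqref{Lj} for $j$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:1}]
{\it Existence.} Suppose $\mu^1,\dots,\mu^j$, $j\ge0$, satisfy the condition of
Lemma \ref{lem:chain}. Let $I_j$ be the set of $i\ge1$ for which $J_i$ is not
constant on $\cA_j$. The other constraints hold throughout $\cA_j$, since they
hold at $\zeta^*$. So $V$ is the minimum of $J_0$ on $\cA_j$ subject to
$J_i\le c_i$ for $i\in I_j$.

Suppose some $\zeta\in\cA_j$ has $J_i(\zeta)<c_i$ for all $i\in I_j$; this includes
the case $I_j=\emptyset$. A convex program with finite value and a strictly
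feasible point has a Lagrange multiplier \cite[p.~224, Theorem 1]{Lue}. Thus
$L_j(\lambda^*)=V$ for some $\lambda^*\in\Gamma$, and by \eqref{Lj} we have an
optimal chain. For a strictly feasible problem this happens at $j=0$.

Otherwise the open convex set
$$\{a\in\R^{I_j}:\text{some }\zeta\in\cA_j\text{ has }J_i(\zeta)-c_i<a_i
\text{ for all }i\in I_j\}$$
does not contain the origin. Separation gives a nonzero $\mu^{j+1}\in\Gamma$,
supported in $I_j$, such that $g_{j+1}\ge0$ on $\cA_j$. If $\mu_i^{j+1}>0$, then
$W_i\omega=0$ for all $\omega\in\cN_{j+1}$, so $J_i$ is constant on $\cA_{j+1}$. Hence
\begin{equation}\label{strict}
I_{j+1}\subsetneq I_j,\qquad\cN_{j+1}\subsetneq\cN_j,
\end{equation}
and the construction stops after at most $k$ steps.

{\it Verification.} Let $\Lambda$ be any optimal chain, and let $\zeta_d(\lambda)$
minimize $\cL(\lambda,\cdot)$ over $\cA_d$. This minimizer solves a coercive
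linear equation whose coefficients are affine in $\lambda$, so it depends
continuously on $\lambda$. For $\lambda\in\Gamma$ and $0<\eps\le1$, put
$\lambda^\eps=\lambda^*+\eps(\lambda-\lambda^*)$. Then
$$L_d(\lambda^\eps)\le L_d(\lambda^*)\le\cL(\lambda^*,\zeta_d(\lambda^\eps))
=L_d(\lambda^\eps)-\eps\sum_i(\lambda_i-\lambda_i^*)
\big(J_i(\zeta_d(\lambda^\eps))-c_i\big).$$
Dividing by $\eps$ and letting $\eps\to0$, we obtain
$$\sum_i(\lambda_i-\lambda_i^*)\big(J_i(\zeta_d(\lambda^*))-c_i\big)\le0,
\qquad\lambda\in\Gamma.$$
Increasing one coordinate of $\lambda^*$ at a time shows that $\zeta_d(\lambda^*)$
is feasible. Taking $\lambda=0$ gives $J_0(\zeta_d(\lambda^*))\le L_d(\lambda^*)\le V$.
Therefore $\zeta_d(\lambda^*)=\zeta^*$ and
\begin{equation}\label{slack}
\cL(\lambda^*,\zeta^*)=L_d(\lambda^*)=V.
\end{equation}
Since $L\le V$ and $L_d(\lambda^*)$ is an iterated limit of values of $L$, we get
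$\sup L=V$. By Lemma \ref{lem:chain} and \eqref{slack}, $\zeta^*$ minimizes the
$d+1$ levels in turn. The remaining assertions follow from Proposition \ref{prop:ext}.
\end{proof}

\begin{remark}
The proof gives a procedure that uses only $L$. If $L_j$ has no maximizer, there
is a nonzero $\mu^{j+1}\in\Gamma$, with support disjoint from the earlier
supports, for which $L_{j+1}$ is finite. Any sequence of such choices ends in an
optimal chain within $k$ steps.
\end{remark}

\section{Euler equations}

Here we turn \eqref{extremal} into differential equations and prove Theorem
\ref{thm:2}. Write $\partial=d/ds$. For a real polynomial matrix $P(z)$, put
$P^\sim(z)=P(-z)^\top$. Recall the Smith form $P=U_1\Delta U_2$ (see \cite{PW}).
Here $U_1,U_2$ are square polynomial matrices with polynomial inverses, and the
only nonzero entries of $\Delta$ are its first $l=\operatorname{rank}P$ diagonal
entries $\pi_1,\dots,\pi_l$. Let $\Xi_P$ consist of the columns of $U_2^{-1}$
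after the $l$th. Then $P\Xi_P=0$, and the columns of $\Xi_P(z)$ span $\ker P(z)$
for all but finitely many $z\in\mathbb C$. If $\Xi_P$ has no columns, conditions
involving it are void. The next lemma is classical.

\begin{lemma}\label{lem:smith}
{\rm(i)} If $f\in C^\infty[a,b]$ and $\Xi_P^\sim(\partial)f=0$, then
$f=P^\sim(\partial)\psi$ for some $\psi\in C^\infty[a,b]$.

{\rm(ii)} If $P$ has full column rank, there are constant matrices $D,H$ such
that, on every open interval, $\xi\mapsto D\exp(Hs)\xi$ is a bijection onto the
distributional solutions of $P(\partial)\zeta=0$.
\end{lemma}

\begin{proof}
(i) The components of $h=(U_2^{-1})^\sim(\partial)f$ after the $l$th vanish. Solve
the scalar equations $\pi_i(-\partial)\chi_i=h_i$ for $i\le l$, set the other
$\chi_i$ equal to zero, and take $\psi=(U_1^{-1})^\sim(\partial)\chi$.

(ii) The solutions are $\zeta=U_2^{-1}(\partial)\chi$ with
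$\pi_i(\partial)\chi_i=0$ for all $i$. Take for $H$ the direct sum of the
companion matrices of the $\pi_i$.
\end{proof}

Fix a chain, and let the coefficients be constant on $(a,b)\subseteq[t,T]$. Put
$P_0(z)=(zI-A,\ -B)$. Let $P_j$ be $P_0$ with the rows of $W^1,\dots,W^j$
appended, and let $\Xi_j=\Xi_{P_j}$. The {\it Euler system} of the chain is
\begin{equation}\label{euler}
P_0(\partial)\zeta=0,\qquad\Xi_{j-1}^\sim(\partial)W^j\zeta=0,\quad j=1,\dots,d+1.
\end{equation}

\begin{proposition}\label{prop:euler}
Let {\rm(H1)} hold and let the coefficients be constant on $(a,b)$.

{\rm(i)} Every $\Lambda$-extremal solves \eqref{euler} on $(a,b)$ in the sense
of distributions.

{\rm(ii)} The polynomial matrix of \eqref{euler} has full column rank.

{\rm(iii)} For each solution $\zeta$ of \eqref{euler} and each $j\le d+1$, there
are $p,\psi_1,\dots,\psi_{j-1}\in C^\infty[a,b]$ such that every trajectory
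$\omega=(Y,v)$ on $[a,b]$ satisfies
\begin{equation}\label{parts}
\int_a^b\la W^j\zeta,\omega\ra ds
=\sum_{i<j}\int_a^b\la\psi_i,W^i\omega\ra ds-\la p,Y\ra\Big|_a^b.
\end{equation}
\end{proposition}

\begin{proof}
(i) For $\chi\in C_c^\infty(a,b)$, the function $\Xi_{j-1}(\partial)\chi$,
extended by zero, belongs to $\cN_{j-1}$. Substitute it into \eqref{extremal}.

(ii) Choose a purely imaginary $z$ that is not an eigenvalue of $A$ and at which
$\Xi_j(z)$ spans $\ker P_j(z)$ for $j=0,\dots,d$. Then $\Xi_j^\sim(z)$ is the
conjugate transpose of $\Xi_j(z)$. Let $\xi\in\mathbb C^{n+m}$ be annihilated by
the matrix of \eqref{euler} at $z$. In particular $P_0(z)\xi=0$. If
$P_{j-1}(z)\xi=0$, then $\xi$ lies in the range of $\Xi_{j-1}(z)$. Hence
$\bar\xi^\top W^j\xi=0$, and so $W^j\xi=0$. By induction $W^{d+1}\xi=0$. The
control part of $\xi$ vanishes because $R_0>0$. The state part then vanishes
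because $zI-A$ is invertible.

(iii) By (ii) and Lemma \ref{lem:smith}(ii), $\zeta$ is smooth on $[a,b]$. Lemma
\ref{lem:smith}(i), with $P=P_{j-1}$ and $f=W^j\zeta$, gives smooth $p,\psi_i$ with
$$W^j\zeta=\binom{-\dot p-A^\top p}{-B^\top p}+\sum_{i<j}W^i\psi_i.$$
Take the inner product with $\omega$, use $\dot Y=AY+Bv$, and integrate.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:2}]
(i) Take $[a,b]=[t,T]$. The right side of \eqref{parts} vanishes for
$\omega\in\cN_{j-1}$. Together with Proposition \ref{prop:euler}(i), this shows
that the $\Lambda$-extremals are exactly the solutions of \eqref{euler}. Lemma
\ref{lem:smith}(ii) gives \eqref{exp}. The Smith forms used are those of
$P_0,\dots,P_d$ and of the matrix of \eqref{euler}.

By \eqref{KZ}, for a.e.\ $s$ the matrix $K_\Lambda(s)$ is the unique one that
satisfies $K_\Lambda(s)Z(s)=\mathbb U(s)$ and vanishes on the orthogonal
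complement of the range of $Z(s)$. This description does not depend on the basis.
For the basis given by \eqref{exp},
$$Z(s)=\begin{pmatrix}E\\E\exp(H(T-s))\end{pmatrix}\exp(Hs),\qquad
\mathbb U(s)=F\exp(Hs),$$
and \eqref{gain} follows.

Finally, consider the chain constructed in Section 4. Any $\omega\in\cN_{j-1}$,
extended by zero, solves $P_{j-1}(\partial)\omega=0$ on $\R$, because its state
vanishes at $t$ and $T$. Its Fourier transform therefore satisfies
$P_{j-1}(\mathrm i\sigma)\hat\omega(\sigma)=0$. If $P_j$ and $P_{j-1}$ had the
same rank, their kernels would agree at all but finitely many points. This would
give $W^j\omega=0$ for all such $\omega$, contrary to \eqref{strict}. Hence
$$n=\operatorname{rank}P_0<\operatorname{rank}P_1<\dots<\operatorname{rank}P_d\le n+m,$$
and $d\le m$.

(ii) By Proposition \ref{prop:euler}, the extremal $\zeta^*$ has the form
\eqref{exp} on each piece. It is the unique successive minimizer over $\cT(x,y)$,
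and hence over every subset of $\cT(x,y)$ that contains it.
\end{proof}

\section{Proof of Theorem \ref{thm:3}}

At a jump of the coefficients, the boundary terms in \eqref{parts} need not
cancel. The first lemma is used to estimate them.

\begin{lemma}\label{lem:trace}
Let $A,B,Q,R$ be constant on $[a,b]$, and suppose $\cV_r=\cV_{r+1}$ in \eqref{V}
for some $r\ge1$. For a trajectory $(Y,v)$ on $[a,b]$, put
$\alpha=\|QY\|+\|Rv\|$ and $\beta=\|Y\|+\|v\|$. Then there is a trajectory
$(\tilde Y,\tilde v)$ on $[a,b]$ with $Q\tilde Y=0$, $R\tilde v=0$, and
$$\max_{[a,b]}|Y-\tilde Y|\le C\alpha^{\frac1{2r}}\beta^{1-\frac1{2r}},$$
where $C$ does not depend on $(Y,v)$.
\end{lemma}

\begin{proof}
We may assume $\alpha>0$. Fix $C_0$ such that $\alpha\le C_0\beta$ for all
trajectories, and put $\gamma=\alpha^{1/(2r)}\beta^{1-1/(2r)}$. Then $\alpha\le C\gamma$.

{\it Step 1: $Y$ is uniformly close to $\cV_r$.} Let $\Pi_l$ be the orthogonal
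projection onto $\cV_l^\perp$. By \eqref{V}, the linear map
$(\xi,w)\mapsto\Pi_{l+1}\xi$ vanishes on the kernel of
$$(\xi,w)\mapsto\big(Q\xi,\ Rw,\ \Pi_l(A\xi+Bw)\big),$$
and so factors through this map. Thus $\Pi_{l+1}Y$ is a fixed linear function of
$h=(QY,Rv)$ and $\partial\Pi_lY$. Since $\Pi_0=0$, there are constant matrices
$D_l$ such that
$$\eta:=\Pi_rY=\sum_{l=0}^{r-1}D_l\,\partial^lh$$
as distributions on $(a,b)$.

Let $s\in[a,b]$ and $0<\eps\le b-a$. Choose a subinterval of $[a,b]$ of length
$\eps$ containing $s$. By scaling a fixed bump function, choose a smooth
$\chi\ge0$ supported in its interior, with $\int\chi=1$ and
$\|\partial^l\chi\|\le C\eps^{-l-1/2}$ for $l<r$. Then
$$|\eta(s)|\le\eps^{1/2}\|\dot\eta\|+\Big|\int_a^b\chi\eta\Big|
\le C\big(\eps^{1/2}\beta+\eps^{1/2-r}\alpha\big).$$
The choice $\eps=(b-a)(\alpha/(C_0\beta))^{1/r}$ gives $\max|\eta|\le C\gamma$.

{\it Step 2: correction of the trajectory.} Since $\cV_r=\cV_{r+1}$, there is a
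matrix $\Theta$ with $R\Theta=0$ and $(A+B\Theta)\cV_r\subseteq\cV_r$. Put
$\hat Y=Y-\eta$, which takes values in $\cV_r$. Define
$\mathcal Mw=(Rw,\Pi_rBw)$, and write $v-\Theta\hat Y=v_0+v_1$ pointwise, with
$v_0\in\ker\mathcal M$ and $v_1\perp\ker\mathcal M$. Then
$$\mathcal Mv_1=\big(Rv,\ \Pi_rBv+\Pi_rA\hat Y\big)=\big(Rv,\ \dot\eta-\Pi_rA\eta\big).$$
So $v_1$ is a fixed linear function of $(Rv,\eta,\dot\eta)$. The same is true of
$g=A\eta+Bv_1-\dot\eta$, and
$$\partial\hat Y=(A+B\Theta)\hat Y+Bv_0+g.$$
Let $\tilde Y$ solve this equation with $g$ omitted and $\tilde Y(a)=\hat Y(a)$.
Put $\tilde v=\Theta\tilde Y+v_0$. Then $(\tilde Y,\tilde v)$ is a trajectory and
$R\tilde v=0$. Since $Bv_0\in\cV_r$, the state $\tilde Y$ stays in
$\cV_r\subseteq\ker Q$. Finally,
$$\hat Y(s)-\tilde Y(s)=\int_a^s\exp\big((A+B\Theta)(s-\sigma)\big)g(\sigma)\,d\sigma.$$
Integrating the terms containing $\dot\eta$ by parts, we get
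$\max|\hat Y-\tilde Y|\le C(\max|\eta|+\alpha)\le C\gamma$.
\end{proof}

\begin{lemma}\label{lem:key}
Under the assumptions of Theorem \ref{thm:3}, let $\zeta$ be a $\Lambda$-extremal.
For $\omega=(Y,v)\in\cN_0$ put $a_i=b_i(\omega,\omega)^{1/2}$. Then
$$|b_j(\zeta,\omega)|\le C(a_1+\dots+a_{j-1})^{1/\kappa}\|v\|^{1-1/\kappa},
\qquad j=2,\dots,d+1,$$
where $C$ does not depend on $\omega$.
\end{lemma}

\begin{proof}
The weights are bounded, so $\|W^i\omega\|\le Ca_i\le C\|v\|$. For constant
coefficients the claim follows from \eqref{parts}, since $Y(t)=Y(T)=0$.

In the general case, add the identities \eqref{parts} over the pieces. This gives
\begin{equation}\label{nodes}
b_j(\zeta,\omega)=\sum_{i<j}\int_t^T\la\psi_i,W^i\omega\ra ds+\ell(\mathbf Y),
\qquad\mathbf Y=(Y(\tau_0),\dots,Y(\tau_N)),
\end{equation}
with bounded $\psi_i$ and a linear form $\ell$ on $(\R^n)^{N+1}$. The integrals
satisfy the required bound.

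Let $\mathcal S_0$ be the subspace of all $(\xi_0,\dots,\xi_N)$ with
$\xi_0=\xi_N=0$. For $1\le\nu\le N$, let $\mathcal S_\nu$ be the subspace on which
$\xi_{\nu-1}$ is joined to $\xi_\nu$ by a trajectory on $[\tau_{\nu-1},\tau_\nu]$
annihilated by $W^1,\dots,W^{j-1}$. By concatenation, every point of
$\bigcap_{\nu=0}^N\mathcal S_\nu$ is the vector of nodal states of an element of
$\cN_{j-1}$. By \eqref{extremal} and \eqref{nodes}, $\ell$ vanishes on this
intersection. So $\ell$ is a sum of forms vanishing on the individual
$\mathcal S_\nu$. Since $\mathbf Y\in\mathcal S_0$,
$$|\ell(\mathbf Y)|\le C\sum_{\nu=1}^N\operatorname{dist}(\mathbf Y,\mathcal S_\nu).$$
On each piece, apply Lemma \ref{lem:trace} with
$\operatorname{diag}(Q,R)=W^1+\dots+W^{j-1}$. This matrix has the same kernel as
$\sum_{i\in I}W_i$, where $I$ is the union of the supports of
$\mu^1,\dots,\mu^{j-1}$. Hence $\cV_r=\cV_{r+1}$. Since
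$\alpha\le C(a_1+\dots+a_{j-1})$ and $\beta\le C\|v\|$, each distance satisfies
the required bound with $\kappa=2r$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:3}]
Put $\rho_j=\rho^{e_j}$, so that $\rho_1\ge\dots\ge\rho_{d+1}=1$. By Lemma
\ref{lem:chain} and \eqref{slack}, $\cL(\lambda(\rho),\zeta^*)=V$. Let
$\omega=(Y,v)\in\cN_0$. Since $b_1(\zeta^*,\omega)=0$,
$$\cL(\lambda(\rho),\zeta^*+\omega)-V=S+2\sum_{j=2}^{d+1}\rho_jb_j(\zeta^*,\omega),
\qquad S=\sum_{j=1}^{d+1}\rho_ja_j^2.$$
We have $\delta\|v\|^2\le S$, and $a_i^2\le S/\rho_{j-1}$ for $i<j$. Lemma
\ref{lem:key} and the relation $e_{j-1}=\kappa(2e_j+1)$ give
$$\rho_j|b_j(\zeta^*,\omega)|\le C\rho_j\,\rho_{j-1}^{-1/(2\kappa)}S^{1/2}
=C\rho^{-1/2}S^{1/2}.$$
Therefore
$$\cL(\lambda(\rho),\zeta^*+\omega)-V\ge S-C\rho^{-1/2}S^{1/2}\ge-\frac{C^2}{4\rho}.$$
Taking the infimum over $\omega$ and using \eqref{gap}, we obtain \eqref{rate}.

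If $d=0$, then $G(M)=0$ for large $M$. If $d\ge1$, then
$|\lambda(\rho)|\le C\rho^{e_1}$, and so $G(M)=O(M^{-1/e_1})$, where
$$e_1=\kappa\,\frac{(2\kappa)^d-1}{2\kappa-1}.$$
The bounds on $d$ in Theorems \ref{thm:1} and \ref{thm:2} give the stated
exponents. Their sharpness is proved in Examples \ref{ex:const} and \ref{ex:piece}.
\end{proof}

\section{Examples}

The first example illustrates the feedback formula. The other four give lower
bounds for $G$. All five systems are completely controllable.

\begin{example}\label{ex:first}
Let $\dot X=u$ in $\R^2$, with $x_1\ne y_1$ and $x_1\ne x_2$, and let
$$J_0=\int_t^T\big[(X_1-X_2)^2+|u|^2\big]ds,\qquad
J_1=\int_t^Tu_1^2\,ds\le c_1=\frac{(y_1-x_1)^2}{T-t}.$$
Here $c_1$ is the minimum of $J_1$ over $\cT(x,y)$. So $L_1\equiv V$ for
$\mu^1=1$, and the chain $(1;0)$ is optimal. Its Euler system reduces to
$\ddot X_1=0$, $\ddot X_2=X_2-X_1$, and the optimal feedback is
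$$u_1=\frac{y_1-X_1}{T-s},\qquad
u_2=\frac{y_1-X_1}{T-s}+\frac{y_2-y_1-(X_2-X_1)\cosh(T-s)}{\sinh(T-s)}.$$
On the other hand, $X(\lambda)$ satisfies $(1+\lambda)\ddot X_1=X_1-X_2$, and the
right side is nonzero at $s=t$. Hence $u(\lambda)\ne u^*$ for every $\lambda\ge0$.
By \eqref{gap}, $L$ does not attain its supremum $V$.
\end{example}

In the next two examples we construct, for all small $\eps>0$, a trajectory in
$\cT(x,y)$ with
\begin{equation}\label{test}
J_0\le V-C^{-1}\eps,\qquad J_1\le c_1+C\eps^{1+e},\qquad J_i\le c_i\quad(i\ge2).
\end{equation}
This implies $G(M)\ge C^{-1}\eps-CM\eps^{1+e}$. Taking for $\eps$ a small multiple
of $M^{-1/e}$, we obtain the lower bound in Theorem \ref{thm:3}.

\begin{example}[Constant coefficients]\label{ex:const}
Let $n=1$, $m=k$, and $\dot X=u_1$ on $[0,1]$, with $x=0$ and $y=1$. Put $f_1=X$
and $\gamma_1=1/3$. For $2\le j\le k$, put $f_j=u_1-u_j$ and $\gamma_j=1$. Take
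$$J_0=\int_0^1(f_k^2+|u|^2),\qquad J_1=\int_0^1u_1^2\le1,\qquad
J_{j+1}=\int_0^1(f_j^2+u_{j+1}^2)\le\gamma_j\quad(1\le j<k).$$
The constraints force in turn $u_1=1$, $u_2=0,\dots,u_k=0$. So $V=\gamma_k+1$.

Let $h_k=\eps\le1/8$ and $h_j=8h_{j+1}^2$, so that $h_1\le\dots\le h_k$. Use the
control $u_1=1-h_1(1-2s)$ and $u_j=h_j$ for $j\ge2$. It reaches the target, and
$$\int_0^1u_1^2=1+\frac{h_1^2}3,\qquad
\int_0^1f_1^2=\frac13-\frac{h_1}6+\frac{h_1^2}{30},\qquad
\int_0^1f_j^2=(1-h_j)^2+\frac{h_1^2}3\quad(j\ge2).$$
Thus $\int_0^1f_j^2\le\gamma_j-h_j/8$ for all $j$. It follows that
$J_{j+1}\le\gamma_j$, that $J_0\le V-\eps/8+k\eps^2$, and that
$J_1\le1+C\eps^{2^k}$. This is \eqref{test} with $e=2^k-1$.

For $k\ne m$, start from the example of size $\min(k,m)$. Then add constraints
with zero weights and $c_i=1$, or inputs that occur only in the term $|u|^2$ of $J_0$.
\end{example}

\begin{example}[Piecewise constant coefficients]\label{ex:piece}
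Let $r,k\ge1$ and $[t,T]=[0,2k]$. The state is $(w,\dot w,\dots,w^{(r-1)},\xi)$, and
$$w^{(r)}=u_1+\xi,\qquad\dot\xi=u_2,\qquad x=y=(0,\dots,0,1).$$
With $\Omega_j'=[2j-2,2j-1]$ and $\Omega_j=[2j-1,2j]$, take
\begin{gather*}
J_0=\int_{\Omega_k'}u_1^2+\int_0^T|u|^2,\qquad
J_1=\int_0^Tu_2^2+\int_{\Omega_1}w^2\le0,\\
J_{j+1}=\int_{\Omega_j'}u_1^2+\int_{\Omega_{j+1}}w^2\le1\qquad(1\le j<k).
\end{gather*}
In the definition of the index, either $Q=0$, or $Q$ selects $w$ and $R$ does not
involve $u_1$. In the first case $\cV_1=\cV_0$. In the second,
$\cV_l=\{w=\dots=w^{(l-1)}=0\}$ for $1\le l\le r$, and $\cV_{r+1}=\cV_r$. So the
index is $r$.

A feasible trajectory has $\xi=1$, and $w=0$ on $\Omega_1$. If $w^{(r-1)}$
vanishes at both ends of $\Omega_j'$, then $\int_{\Omega_j'}u_1=-1$, and so
$\int_{\Omega_j'}u_1^2\ge1$. By induction, $w=0$ on every $\Omega_j$. Also
$\int_0^Tu_1=-T$. Hence $V=1+T$, attained at $w\equiv0$.

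Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Given $h_j>0$ and
$0<\sigma_j\le1$, let $u_2=0$ and define the smooth function $w$ by
$$w(2j-1+\tau)=h_j\frac{\tau^{r-1}}{(r-1)!}\times
\begin{cases}\chi(\tau),&-1\le\tau\le0,\\ \chi(\tau/\sigma_j),&0\le\tau\le1.\end{cases}$$
With $u_1=w^{(r)}-1$ this gives a trajectory in $\cT(x,y)$. For a fixed constant $C_0$,
$$\int_{\Omega_j'}u_1^2\le1-2h_j+C_0h_j^2,\qquad
\int_{\Omega_j}w^2\le C_0h_j^2\sigma_j^{2r-1},\qquad
\int_0^Tu_1^2\le T+C_0\sum_{j=1}^k\frac{h_j^2}{\sigma_j}.$$
Put $h_k=\eps$ and, for $j=k,\dots,1$,
$$\sigma_j=2kC_0h_j^2/\eps,\qquad h_{j-1}=C_0h_j^2\sigma_j^{2r-1}.$$
Then $h_{j-1}$ is a constant multiple of $h_j^{4r}\eps^{1-2r}$. So $h_j$ is a
constant multiple of $\eps^{1+e_{j+1}}$, where the $e_j$ are those of Theorem
\ref{thm:3} with $d=k$ and $\kappa=2r$. For small $\eps$ we have $\sigma_j\le1$
and $C_0h_j\le1$. Therefore
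$$J_{j+1}\le1,\qquad J_0\le V-\eps/2,\qquad J_1\le h_0\le C\eps^{1+e_1}.$$
This is \eqref{test} with $e=2r((4r)^k-1)/(4r-1)$.

To have $c_1>0$ as in \cite{Sun}, append a state $\vartheta$ with
$\dot\vartheta=u_3$, steered from $0$ to $T$. Add $\int_0^Tu_3^2$ to $J_0$ and
$J_1$, and take $c_1=T$. This changes neither the index nor $G$.
\end{example}

\begin{example}[Polynomial coefficients]\label{ex:log}
On $[-1,1]$ let $\ddot w=u_1$ and $\dot\xi=u_2$, and steer $(w,\dot w,\xi)$ from
$(0,0,0)$ to $(0,0,2)$. Take
$$J_0=\int_{-1}^1\big[(\xi-w)^2+|u|^2\big],\qquad
J_1=\int_{-1}^1\big[u_2^2+((1-s^2)\dot w+3sw)^2\big]\le2.$$
Feasibility forces $u_2=1$, and forces $w$ to be a multiple of $w_0=(1-s^2)^{3/2}$.
Since $\ddot w_0\notin L^2$, this means $w=0$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and
$\chi=1$ on $[2,\infty)$. For $u_2=1$ and $w=hw_0\,\chi((1-s^2)/\eps)$, with $h>0$
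and $\eps$ small,
$$J_1\le2+Ch^2\eps^4,\qquad J_0\le V-C^{-1}h+Ch^2\log(1/\eps).$$
Take $\eps=1/M$, and let $h$ be a small multiple of $1/\log M$. Then
$G(M)\ge C^{-1}/\log M$ for large $M$.
\end{example}

\begin{example}[Smooth coefficients]\label{ex:slow}
Let $\phi\in C^\infty[0,1]$ be nondecreasing and positive on $(0,1]$, with
$\int_0^1\phi=1$. Consider the scalar system $\dot X=\phi u$ with $x=0$, $y=1$, and
$$J_0=\int_0^1u^2,\qquad J_1=\int_0^1\phi u^2\le1.$$
On $\cT(0,1)$ we have $J_1-1=\int_0^1\phi(u-1)^2$. So $u=1$ is the only feasible
control, and $V=1$.

For $\eps\le1/2$ put $\sigma=\int_0^\eps\phi$, so that
$\sigma\le\min\{1/2,\eps\phi(\eps)\}$. The control
$u=(1-\sigma)^{-1}\mathbf 1_{[\eps,1]}$ reaches the target, with
$J_1\le1+2\sigma$ and $J_0\le1-\eps+6\sigma$. Hence
$$G(M)\ge\eps\big[1-(6+2M)\phi(\eps)\big].$$
Let $\theta(M)$ be any positive function decreasing to zero. Choose $\phi$ so
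flat at $0$ that $(12+4M)\phi(2\theta(M))\le1$ for large $M$. With
$\eps=2\theta(M)$ we get $G(M)\ge\theta(M)$ for large $M$.
\end{example}

\section{Conclusions}

Under (H1), every feasible instance of Problem (CLQ) is solved by a feedback of
the state and the target. The feedback is determined by a finite chain of
multipliers, which is selected from the Riccati dual function. For constant
coefficients it has a closed form in terms of the chain. For constant and
piecewise constant coefficients, the duality gap left by bounded multipliers
decays at a power rate whose worst-case exponent we have determined. For general
time-varying coefficients our representation involves limits, and the examples
show that no rate of convergence holds throughout that class.

\end{document}
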